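# Root exactness and tree size for probabilistic constraints with sampled normal right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract** The strong formulations of Luedtke, Ahmed and Nemhauser often solve sampled probabilistic constraints without branching when the risk level $\epsilon$ is small, and stall when it is larger. We determine the limits of this behavior in a random model. There are $m$ rows and $n$ equally likely scenarios with independent standard normal entries, at most $p=\epsilon n\le n/3$ scenarios may be violated, and the objective is the sum of the rows. Let $m,n\to\infty$ with $p/m\to\kappa\in(0,\infty)$ and $2\epsilon\ln n\to\theta$. We identify a threshold $\theta_c(\kappa)$. Below it, the probability that the linear relaxation is exact tends to an explicit limit $\Pi(\kappa)<1$, which has order $\kappa^{-2/3}$ for large $\kappa$, and a tree whose size is bounded in probability proves optimality. Above it, with high probability, branch-and-bound needs $\exp(n^{\beta-o(1)})$ leaves, where $\beta=(1-\theta_c/\theta)^2$. This holds even with general disjunctions on the scenario variables and all valid inequalities for $n^{\beta-o(1)}$ rows at a time. For finite $\theta$, the exponent in the tree size is best possible for closing all but a vanishing fraction of the root gap. For fixed $\epsilon$ we have $\beta=1$.

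**Keywords** Probabilistic constraints · Mixing set · Branch-and-bound · Average-case analysis

**Mathematics Subject Classification** 90C11 · 90C15 · 60C05

## 1 Introduction

Consider the sampled problem with a joint probabilistic constraint

$$\min\Big\{\sum_{j=1}^m v_j:\ v\in\mathbb R^m,\ v\ge \xi_i\text{ for all but at most }p\text{ of the scenarios }i=1,\dots,n\Big\},\tag{1}$$

where $\epsilon=p/n$ is the risk level. This is the special case for which Luedtke, Ahmed and Nemhauser [1] prove NP-hardness. They give two strong formulations with the same linear programming bound. One uses a strengthening of the star, or mixing, inequalities [2,3], and the other is an extended formulation.

The experiments in [1] use transportation problems with independent normal demands, and they show two kinds of behavior. For $\epsilon\le0.1$, where $p/m$ lies between $1/2$ and $2$, the root bound is usually exact when the scenarios are equally likely. For $\epsilon\ge0.3$, much smaller instances remain unsolved, even with the convex hull of every single row. The remedy proposed there is to study several rows together.

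Many further inequalities for one or several rows have since been found [4–8], and worst-case guarantees for several relaxations are given in [9]. We know of no published result that says how often the root bound is exact on sampled data, or how much branching is needed when it is not. We address both questions under the following assumptions:

(A1) The entries $\xi_{ij}$ are independent standard normal variables.

(A2) $m,n\to\infty$, $\epsilon\le1/3$, $p/m\to\kappa\in(0,\infty)$, and $2\epsilon\ln n\to\theta\in[0,\infty]$.

The answers involve two functions, $\Pi(\kappa)$ and $\theta_c(\kappa)$, which are defined by a single random walk.

When $\theta<\theta_c$, the root bound is exact with limiting probability $\Pi(\kappa)$ (Theorem 3), and a tree of size bounded in probability suffices (Theorem 4). The function $\Pi$ tends to one as $\kappa\to0$, but it decays like $\kappa^{-2/3}$ (Theorem 2). Frequent root exactness is therefore confined to samples with few discarded scenarios per row.

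When $\theta>\theta_c$, the tree needs $\exp(n^{\beta-o(1)})$ leaves, and inequalities for $n^{\beta-o(1)}$ rows at a time do not change this (Theorem 5). This case includes every fixed $\epsilon\le 1/3$, however small. For finite $\theta$, a tree with $\exp(n^{\beta+o(1)})$ leaves closes almost all of the gap (Theorem 6).

The closest probabilistic results concern random binary programs with a fixed number of constraints, which have small gaps and polynomial trees [10–12]. Our lower bound uses convexity of the leaves, as do the bounds for general disjunctions in [13,14], together with an entropy argument like that of [15]. The link between mixing inequalities and submodularity is developed in [7], and the decomposition in Lemma 1 is due to Fujishige [16]. The exponent $2/3$ is the cube-root phenomenon for concave majorants studied by Groeneboom [17,18]. The change of measure in Sect. 3 is a discrete version of his.

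In Sect. 2 we reduce exactness to a question about ties. Section 3 treats a single row, and Sect. 4 bounds the interaction between rows. Sections 5 and 6 treat the two sides of the threshold, and Sect. 7 discusses what remains open.

## 2 The linear relaxation

Let $N=\{1,\dots,n\}$. Let $h_{j1}>\dots>h_{jn}$ be the sorted entries of row $j$, and let $N_j(k)$ be the set of scenarios giving its $k$ largest entries. The orderings of the rows are independent and uniform, and they are independent of the values $h_{jk}$. The extended formulation of [1] can be written as

$$\begin{aligned}
&v_j+\sum_{k=1}^p(h_{jk}-h_{j,k+1})w_{jk}\ge h_{j1},\qquad w_{j1}\ge\dots\ge w_{jp}&&j=1,\dots,m,\\
&w_{jk}\le z_i\quad(i\in N_j(k)),\qquad \sum_{i\in N}z_i\le p,\qquad z,w\text{ binary}.
\end{aligned}\tag{2}$$

By [1, Theorem 6], its linear relaxation projects onto the relaxation given by all strengthened star inequalities.

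A *tree* is a binary tree in which each internal node branches either on one variable $w_{jk}$, or on a disjunction $\alpha z\le\alpha_0$ or $\alpha z\ge\alpha_0+1$ with $(\alpha,\alpha_0)$ integral. This includes variable branching in both formulations of [1].

We write "w.h.p." for "with probability tending to one", and use $o_P$ and $O_P$ for orders in probability. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but not on $m$ or $n$.

Put $b=\sqrt{2\ln n}$, and call $b\sum_j(h_{j1}-v_j)$ the *saving* of $v$. For $S\subseteq N$ define

$$s_j(k)=b(h_{j1}-h_{j,k+1}),\qquad k_j(S)=\max\{k\le p:N_j(k)\subseteq S\},\qquad g(S)=\sum_js_j(k_j(S)).$$

The optimal saving is $g^*=\max\{g(S):|S|\le p\}$. In the relaxation, the best choice for a given $z$ is $w_{jk}=\min\{z_i:i\in N_j(k)\}$. This gives the saving

$$\hat g(z)=\int_0^1g(\{i:z_i>u\})\,du.\tag{3}$$

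Let $\hat g^*=\max\{\hat g(z):z\in[0,1]^n,\ \sum_i z_i\le p\}$. The relaxation is *exact* if $\hat g^*=g^*$.

The function $g$ is a nonnegative combination of the indicators of $N_j(k)\subseteq S$, so it is supermodular. Hence, for $\lambda\ge0$, the function $g(S)-\lambda|S|$ has a largest maximizer $S(\lambda)$, and these sets shrink as $\lambda$ grows. We can therefore write $S(\lambda)=\{i:\tau_i\ge\lambda\}$. We call $\tau_i$ the *price* of scenario $i$. Let $\tau_{(1)}\ge\dots\ge\tau_{(n)}$ be the sorted prices, and put $\lambda^*=\tau_{(p)}$. We have $\lambda^*>0$, because $S(\lambda)\supseteq N_1(p)$ for small $\lambda>0$.

**Lemma 1** *For all $S\subseteq N$ we have $g(S)\le\sum_{i\in S}\tau_i$, with equality for the sets $S(\lambda)$. Consequently $\hat g(z)\le\sum_i\tau_iz_i$ and $\hat g^*=\tau_{(1)}+\dots+\tau_{(p)}$.*

*Proof* Let $\lambda_1>\lambda_2>\cdots$ be the distinct prices. Put $S_l=S(\lambda_l)$ and $S_0=\emptyset$. By continuity, both $S_{l-1}$ and $S_l$ are maximizers at $\lambda_l$, which gives the equalities. By supermodularity,

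$$g(S\cap S_l)-g(S\cap S_{l-1})\le g((S\cap S_l)\cup S_{l-1})-g(S_{l-1})\le\lambda_l|S\cap(S_l\setminus S_{l-1})|.$$

Summing over $l$ gives the inequality for $g$, and (3) gives the one for $\hat g$. The stated value of $\hat g^*$ is attained by a convex combination of two consecutive sets $S_l$. □

**Theorem 1** *(a) Almost surely, the relaxation is exact if and only if $\tau_{(p)}>\tau_{(p+1)}$.*

*(b) Let $\Delta=\hat g^*-g^*$ and $I=\{i:|\tau_i-\lambda^*|\le\Delta\}$. If the variables $z_i$, $i\in I$, are fixed to any binary values, the relaxation has no solution with saving greater than $g^*$.*

*Proof* (a) If $\tau_{(p)}>\tau_{(p+1)}$, then $S(\lambda^*)$ attains $\hat g^*$. Suppose instead that $\tau_{(p)}=\tau_{(p+1)}$ and that a feasible set $S$ attains $\hat g^*$. By Lemma 1, $S$ lies strictly between $S^-=\{i:\tau_i>\lambda^*\}$ and $S^+=S(\lambda^*)$, and

$$\frac{g(S)-g(S^-)}{|S\setminus S^-|}=\frac{g(S^+)-g(S)}{|S^+\setminus S|}=\lambda^*>0.$$

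The two numerators are sums over disjoint nonempty sets of spacings $b(h_{jk}-h_{j,k+1})$. Given the orderings, the spacings have a joint density. Each of the finitely many such equations therefore has probability zero.

(b) Take an optimal $z$ and reoptimize the weights of its level sets in (3). This is a linear program with two constraints. We may thus assume that $z$ is binary, or that $\sum_i z_i=p$ and all fractional entries have a common value $f$. In the first case $\hat g(z)\le g^*$.

In the second case, let $z^0$ agree with $z$ on $I$ and be the indicator of $\tau_i>\lambda^*$ elsewhere. The number $\sum_i(z_i-z_i^0)$ is an integer. If it is zero, then $z-z^0$ has an entry at least $f$ and an entry at most $-(1-f)$. So $\|z-z^0\|_1\ge1$ in any case, and Lemma 1 gives

$$\hat g^*-\hat g(z)\ge\sum_{i\notin I}|\tau_i-\lambda^*|\,|z_i-z_i^0|\ge\Delta.\qquad\square$$

## 3 A single row

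### 3.1 The limiting row

Let $E_1,E_2,\dots$ be independent exponential variables of mean one, and put

$$s(k)=\sum_{i=1}^kE_i/i.$$

We will see that this walk is the limit of $s_j$. For $\lambda>0$, let $K(\lambda)$ be the largest maximizer of $s(k)-\lambda k$ over $k\ge0$. The prices of this row are the slopes of the least concave majorant of $s$. An edge of length $d$ gives $d$ equal prices.

For $0\le k<l$ and $d=l-k$, define

$$\begin{aligned}
A_k(\lambda)&=P\{s(k)-s(i)\ge\lambda(k-i)\text{ for all }0\le i<k\},\\
B_k(\lambda)&=P\{s(i)-s(k)<\lambda(i-k)\text{ for all }i>k\},\\
\Gamma_{kl}(\lambda)&=d\int\prod_{i=k+1}^l ie^{-iy_i}\,dy_{k+1}\cdots dy_{l-1}.
\end{aligned}$$

The integral is over $y\ge0$ with $y_{k+1}+\dots+y_{k+r}\le r\lambda$ for $r<d$, and equality for $r=d$. By independence, $\nu_{kl}=A_k\Gamma_{kl}B_l$ is the density of the event that the majorant has an edge from $k$ to $l$ with slope $\lambda$. Thus

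$$\nu(\lambda)=\sum_{k<l}\nu_{kl}(\lambda),\qquad \rho(\lambda)=\sum_{k<l}(l-k)\nu_{kl}(\lambda)$$

are the intensities of the prices counted without and with multiplicity.

In this section we write $t=1/\lambda$ and $\varphi(x)=x-1-\ln x$. We also put $Y_i=E_i/(i\lambda)$, which is exponential with rate $i\lambda$. On any finite range of indices, the likelihood ratio of the $Y_i$ with respect to independent exponentials of rate one is

$$\exp\Big(-\sum_i\varphi(i\lambda)-\sum_i(i\lambda-1)(Y_i-1)\Big).\tag{4}$$

**Lemma 2** *For all $\lambda>0$,*

$$A_k\le\exp\Big(-\sum_{t<i\le k}\varphi(i\lambda)\Big),\qquad \Gamma_{kl}\le t\,d^{-1/2}\exp\Big(-\sum_{k<i\le l}\varphi(i\lambda)\Big).$$

*Proof* On the event defining $A_k$, all sums of $Y_i-1$ over intervals ending at $k$ are nonnegative. The weights $i\lambda-1$ are positive and increasing for $t<i\le k$. By summation by parts, the second sum in (4) is nonnegative on this range. This proves the first bound.

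In $\Gamma_{kl}$, substitute $y_i=\lambda Y_i$. Summation by parts gives $\sum_i i(Y_i-1)\ge0$ on the domain. Almost every nonnegative vector with $d$ entries and sum $d$ has exactly one cyclic shift in the domain, so the domain has volume $d^{d-1}/d!$. Hence

$$\Gamma_{kl}\le t\,\frac{d^d}{d!}\prod_{i=k+1}^l i\lambda e^{-i\lambda},$$

and Stirling's bound completes the proof. □

By Lemma 2, the series for $\nu$ and $\rho$ converge locally uniformly, and $K(\lambda)$ has all moments. The terms of the series are continuous. So $\nu$ and $\rho$ are positive and continuous, and $EK(\lambda)=\int_\lambda^\infty\rho$ decreases strictly from $\infty$ to $0$. We define $\lambda_\kappa$, $\Pi$ and $\theta_c$ by

$$EK(\lambda_\kappa)=\kappa,\qquad \Pi(\kappa)=\frac{\nu(\lambda_\kappa)}{\rho(\lambda_\kappa)},\qquad\theta_c(\kappa)=\kappa\lambda_\kappa.\tag{5}$$

Thus $1/\Pi(\kappa)$ is the mean length of an edge with slope $\lambda_\kappa$. Since $\nu_{02}>0$, we have $0<\Pi(\kappa)<1$.

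*Example 1* Let $q=e^{-\lambda}$. Then $A_0=1$, $A_1=\Gamma_{01}=q$, $\Gamma_{12}=2q^2$ and $\Gamma_{02}=4q^3(1-q)$. As $\lambda\to\infty$ we have $B_l\to1$, and by Lemma 2 the terms with $l\ge3$ contribute $O(\lambda^2q^6)$. Hence $\rho\sim q$, $EK\sim q$ and $\rho-\nu\sim4q^3$. It follows that $\Pi(\kappa)=1-(4+o(1))\kappa^2$ as $\kappa\to0$. □

### 3.2 Many discarded scenarios per row

**Theorem 2** *There are absolute constants $c,C>0$ such that $c\kappa^{-2/3}\le\Pi(\kappa)\le C\kappa^{-2/3}$ for all $\kappa\ge1$. Moreover, $\theta_c(\kappa)\to1$ as $\kappa\to\infty$.*

*Proof* We use two classical facts [19] about a walk with independent steps $Y-1$, where $Y$ is exponential with rate $r$.

- By the ballot theorem, its first $L$ partial sums are all nonnegative with probability $E(1-Z/L)^+$, where $Z$ is Poisson with mean $rL$. For $r\le1$, this lies between $1-r$ and $1-r+L^{-1/2}$.
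- The first time $T\ge1$ at which it is nonnegative has the Borel law $P\{T=d\}=e^{-rd}(rd)^{d-1}/d!$. The probability that $T=\infty$ is the largest root of $1-\sigma=e^{-r\sigma}$. For $r\ge1$, it follows that $P\{T=\infty\}\ge1-1/r$ and $P\{T>L\}\le2(r-1)+L^{-1/2}$.

By continuity we may assume that $t$ is large. Put $L=\lceil t^{2/3}\rceil$ and $x_k=|k-t|/L$. Note that $L/t$ has order $L^{-1/2}$.

We first show that

$$A_k\le C\frac{1+x_k}{\sqrt L}\exp\Big(-\sum_{t<i\le k}\varphi(i\lambda)\Big),\qquad B_l\le C\frac{1+x_l}{\sqrt L}\exp\Big(-\sum_{l<i\le t}\varphi(i\lambda)\Big).\tag{6}$$

For $k\ge t+L$, argue as in Lemma 2 and keep the probability of the event under rate one, which is at most $L^{-1/2}$. For $k<t+L$, the sum of the $\varphi(i\lambda)$ is $O(1)$. The bound is then trivial if $k\le L$. Otherwise it follows by comparing the last $L$ steps with steps of rate $(k-L)/t$.

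For $l\le t-L$, apply (4) on the range $l<i\le t$. The partial sums of $Y_i-1$ are negative, and the weights $1-i\lambda$ are nonnegative and decreasing. So the second sum in (4) is again nonnegative, and the probability under rate one is at most $L^{-1/2}$. For $l>t-L$, compare the next $L$ steps with steps of rate $(l+L)/t$. This proves (6).

We have $\varphi(i\lambda)\ge c/L$ whenever $|i-t|\ge L$. The index ranges in (6) and in the bound on $\Gamma_{kl}$ together cover $(\min\{k,t\},\max\{l,t\}]$. Therefore

$$\nu_{kl}\le CtL^{-1}d^{-1/2}e^{-c(x_k+x_l)},\qquad P\{K(\lambda)=k\}=A_kB_k\le CL^{-1}e^{-cx_k}.$$

The second bound gives $EK(\lambda)=t+O(L)$, and hence $\theta_c\to1$. Since $x_k+x_l\ge(x_k+d/L)/2$, the first gives

$$\nu\le CtL^{1/2},\qquad\rho_2:=\sum_{k<l}d^2\nu_{kl}\le CtL^{5/2}.\tag{7}$$

Next we bound $\rho$ from below. Take $t-2L\le k\le t-L$ and $3L\le d\le4L$. Comparison with rates $k/t$ and $l/t$ gives $A_k\ge L/t$ and $B_l\ge L/(2t)$. Let $X_r=\sum_{i=k+1}^{k+r}(Y_i-1)$, and let $T$ be the first $r\ge1$ with $X_r\ge0$. Because the last step is exponential, $\Gamma_{kl}=d\,l\,P\{T=d\}$.

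Under rate one, $P\{3L\le T\le4L\}\ge c_1L^{-1/2}$. The overshoot $X_T$ is then exponential with mean one and independent of $T$ and the earlier path. By optional stopping, the walk falls below $-2\sqrt L/c_1$ before time $T$ with probability at most $c_1L^{-1/2}/2$. So the event

$$3L\le T\le4L,\qquad\min_{r<T}X_r\ge-2\sqrt L/c_1,\qquad X_T\le1$$

has probability at least $cL^{-1/2}$ under rate one. On this event, with $l=k+T$, the first sum in (4) is $O(1)$. The second equals $(l\lambda-1)X_T-\lambda\sum_{r<T}X_r$, which is also $O(1)$. Hence $P\{3L\le T\le4L\}\ge cL^{-1/2}$ under the true law as well. Summing $d\,\nu_{kl}$ over these $k$ and $d$ gives

$$\rho\ge c\,L\cdot L^2t\cdot(L/t)^2L^{-1/2}\ge ctL^{3/2}.$$

The Cauchy–Schwarz inequality gives $\rho^2\le\nu\rho_2$. With (7) we conclude that $c/L\le\rho/\rho_2\le\nu/\rho\le C/L$. □

## 4 Overlap between rows

From now on (A1) and (A2) are in force. Let $\Omega$ be the event that $h_{j,p+1}\ge0$ for all $j$. It holds w.h.p., since $p\le n/3$ and $m=O(n)$. Let $K_j(\lambda)$ be the largest maximizer of $s_j(k)-\lambda k$ over $0\le k\le p$.

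**Lemma 3** *(a) There are independent, identically distributed variables $M_j\ge0$, independent of the orderings, such that $Ee^{M_j/12}\le C$ and, on $\Omega$,*

$$s_j(k)\le M_j+3\ln(k+1)\quad(k\le p),\qquad s_j(p)\le bh_{j1}\le b^2+M_j.$$

*(b) Fix $\lambda>0$. On $\Omega$ we have $K_j(\lambda)\le C(1+M_j)$. The vector $(K_j(\lambda),\,s_j(K_j(\lambda)),\,h_{j,K_j(\lambda)+1}/b)$ converges in law to $(K(\lambda),\,s(K(\lambda)),\,1)$.*

*(c) Fix $\gamma\in(0,1)$ and let $k=\lfloor n^{1-\gamma}\rfloor$. Then w.h.p., for all $j$,*

$$(1-\sqrt\gamma-o(1))b^2\le s_j(k)\le(1-\sqrt\gamma+o(1))b^2+M_j.$$

*Proof* Define $\psi$ by $P\{\xi_{11}>\psi(x)\}=e^{-x}$. It is concave, because the normal hazard rate is increasing. Also $\psi(\ln2)=0$ and $\psi(\ln n)\le b$, while $\psi(x)\sim\sqrt{2x}$ and $\psi'(x)\sim1/\sqrt{2x}$ as $x\to\infty$. Write $h_{jk}=\psi(-\ln U_k)$, where $U_1<\dots<U_n$ are uniform order statistics.

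(a) By concavity, $b|\psi(x)-\psi(\ln n)|\le3|x-\ln n|$ for $x\ge\ln2$ and $n\ge8$. The inequalities follow with

$$M_j=3\ln^+\frac1{nU_1}+3\ln^+\max_k\frac{nU_k}k.$$

For $y\ge2$ we have $P\{nU_1<1/y\}\le1/y$ and, by the Chernoff bound, $P\{nU_k>yk\}\le e^{-yk/8}$. Hence $P\{M_j>u\}\le Ce^{-u/6}$.

(b) The bound follows from (a) and $s_j(K_j(\lambda))\ge\lambda K_j(\lambda)$. By Rényi's representation [20], the variables $\ln(U_{k+1}/U_k)$ are independent and distributed as $E_k/k$. Also $b\psi'(x)\to1$ for $x=\ln n+O(1)$. So every fixed initial segment of $s_j$ converges in law to that of $s$, and $h_{jk}/b\to1$ in probability for fixed $k$. The claim follows because $K_j(\lambda)$ is tight and the limiting maximizer is almost surely unique.

(c) Binomial tail bounds and a union bound over the $O(n)$ rows give $h_{j,k+1}=(\sqrt\gamma+o(1))b$ and $h_{j1}\ge(1-o(1))b$ for all $j$. Now use $bh_{j1}\le b^2+M_j$. □

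For a vector $\mathbf k\in\{0,\dots,p\}^m$, put

$$|\mathbf k|=\sum_jk_j,\qquad N(\mathbf k)=\bigcup_jN_j(k_j),\qquad s(\mathbf k)=\sum_js_j(k_j).$$

We call $\mathbf k$ *$\lambda$-profitable* if $s(\mathbf k)\ge\lambda|N(\mathbf k)|$. Join two rows when their sets $N_j(k_j)$ intersect. The *components* of $\mathbf k$ are the components of this graph, and $\mathbf k$ is a *cluster* if its support is a single component with at least two rows.

**Lemma 4** *(a) W.h.p., every $\mathbf k$ with $|N(\mathbf k)|\le p$ has $|\mathbf k|\le Cm$. In particular $g^*=O_P(m)$.*

*(b) Suppose that $m=o(n)$, and fix $\delta>0$ and $\lambda>\mu\ge0$. Let $\bar k\le p$ satisfy $\sum_js_j(\bar k)\le(\mu+o_P(1))n$. Then w.h.p. every $\lambda$-profitable $\mathbf k$ with entries at most $\bar k$ has $|\mathbf k|\le\delta n$.*

*Proof* A fixed set of size $u$ contains $N(\mathbf k)$ with probability at most $(u/n)^{|\mathbf k|}$. Decreasing entries if necessary, we obtain

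$$P\{\text{some }\mathbf k\text{ has }|\mathbf k|\ge D\text{ and }|N(\mathbf k)|\le u\}\le\binom{D+m}m\binom nu\Big(\frac un\Big)^D.\tag{8}$$

(a) For $u=p\le D$, the right side is at most $2^{D+m}e^p3^{p-D}$. This tends to zero when $D$ is a large constant multiple of $m$. Lemma 3(a) then bounds $g^*$.

(b) Choose $\eta>0$ with $\lambda(1-\eta)>\mu$. For $D=O(n)$, the first factor in (8) is $e^{o(n)}$. So there are constants $\delta'>0$ and $x$ such that, w.h.p., $|\mathbf k|>\delta n$ implies $|N(\mathbf k)|\ge\delta'n$, and $|\mathbf k|>xn$ implies $|N(\mathbf k)|\ge(1-\eta)n$. Vectors with $|\mathbf k|>xn$ are not profitable, by the hypothesis on $\bar k$. If $\delta n<|\mathbf k|\le xn$, then

$$s(\mathbf k)\le\sum_jM_j+3m\ln(1+xn/m)=o_P(n),$$

so these vectors are not profitable either. □

**Lemma 5** *Suppose that $m=o(n)$, and fix $\lambda>0$. There is $\delta>0$ such that the sum of $|\mathbf k|^{11}$ over all $\lambda$-profitable clusters with $|\mathbf k|\le\delta n$ is $o_P(m)$.*

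*Proof* Put $\zeta=\lambda/48$, and choose $\delta$ with $2\delta e^{4\zeta}\le\zeta$. Fix a vector with $r\ge2$ nonzero entries and $|\mathbf k|=D\le\delta n$. Reveal its $D$ scenarios one at a time. Each repeats an earlier one with conditional probability at most $D/(n-p)\le2D/n$. So exactly $y$ repeats occur with probability at most $\binom Dy(2D/n)^y$. A cluster has $y\ge r-1$.

Given $y$ repeats, we have $|N(\mathbf k)|=D-y$. By Lemma 3(a) and Markov's inequality, the conditional probability that $\Omega$ holds and $\mathbf k$ is profitable is at most

$$e^{-4\zeta(D-y)}\prod_{j:k_j>0}C(k_j+1)^{1/4}\le C^re^{-3\zeta D+4\zeta y}.$$

Sum over $y\ge r-1$, using $\binom Dy\le\binom D{r-1}\binom D{y-r+1}$. The probability that $\Omega$ holds and $\mathbf k$ is a profitable cluster is at most

$$C^r\frac{(D^2/n)^{r-1}}{(r-1)!}(1+2\delta e^{4\zeta})^De^{-3\zeta D}\le C^r\frac{(D^2/n)^{r-1}}{(r-1)!}e^{-2\zeta D}.$$

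There are at most $m^rD^{r-1}/((r-1)!)^2$ such vectors, and $(D^{r-1}/(r-1)!)^3\le C^re^{\zeta D}$. The expectation of the sum on $\Omega$ is therefore at most

$$m\sum_{r\ge2}C^r(m/n)^{r-1}\sum_DD^{11}e^{-\zeta D}=o(m).\qquad\square$$

Let $G=E\,s(K(\lambda_\kappa))$, which is positive.

**Corollary 1** *Suppose that $m=o(n)$.*

*(a) There is $\delta>0$ such that $s(\mathbf k)-\lambda_\kappa|N(\mathbf k)|\le(G-\kappa\lambda_\kappa+o_P(1))m$, uniformly over $|\mathbf k|\le\delta n$.*

*(b) Fix $\lambda>\lambda_\kappa$, and let $d_\lambda=\kappa-EK(\lambda)>0$. The set $S_\lambda=\bigcup_jN_j(K_j(\lambda))$ satisfies $|S_\lambda|\le(\kappa-d_\lambda+o_P(1))m$ and $g(S_\lambda)\ge(G-\lambda d_\lambda-o_P(1))m$.*

*(c) $g^*=(G+o_P(1))m$.*

*Proof* (a) Split $\mathbf k$ into components. A single row contributes at most $\max_k(s_j(k)-\lambda_\kappa k)$. By Lemma 3 and the law of large numbers, these nonnegative maxima sum to $(G-\kappa\lambda_\kappa+o_P(1))m$. Unprofitable clusters contribute a negative amount. By Lemma 5, the entries of the profitable clusters sum to $o_P(m)$. These clusters therefore contribute $o_P(m)$, by Lemma 3(a) and the Cauchy–Schwarz inequality.

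(b) Use the law of large numbers and the inequality $s(K(\lambda))-\lambda K(\lambda)\ge s(K(\lambda_\kappa))-\lambda K(\lambda_\kappa)$.

(c) The upper bound follows from (a) and Lemma 4(a). For the lower bound, let $\lambda\downarrow\lambda_\kappa$ in (b). □

## 5 Below the threshold

### 5.1 The probability of exactness

**Theorem 3** *Assume (A1), (A2) and $\theta<\theta_c(\kappa)$. Then the probability that the linear relaxation of (2) is exact tends to $\Pi(\kappa)$.*

*Proof* By Theorem 1(a), we must find the probability that the $p$-th largest price is the last in its group of equal prices. Claim 3.1 splits the relevant scenarios into small components, and Claim 3.2 shows that the components are conditionally independent. Claim 3.3 identifies the intensity of their prices. A smoothing argument then finishes the proof.

Note that $m=o(n)$ and $mb^2/n\to\theta/\kappa<\lambda_\kappa$. Fix $a\in(\theta/\kappa,\lambda_\kappa)$, and fix a compact interval $W_0\subset(a,\infty)$ with $\lambda_\kappa$ in its interior. Let $R_j=k_j(S(a))$, so that $S(a)=N(\mathbf R)$. Below, $J$ ranges over the components of $\mathbf R$, and $D_J=\sum_{j\in J}R_j$. On subsets of $S(a)$, the function $g$ is additive over components. So the prices that are at least $a$ can be computed in each component separately. We work on $\Omega$.

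*Claim 3.1* We have $\sum_{|J|\ge2}D_J^{11}=o_P(m)$, and $R_j=K_j(a)$ whenever $\{j\}$ is a component. For fixed $\lambda\ge a$, $|S(\lambda)|/m\to EK(\lambda)$ in probability. Hence $\lambda^*\to\lambda_\kappa$ in probability.

*Proof* The vector $\mathbf R$ and each of its components are $a$-profitable. By Lemma 3(a), we may apply Lemma 4(b) with $\bar k=p$ and $\mu=\theta/\kappa$. Lemma 5 then gives the first assertion.

If $\{j\}$ is a component, then $R_j$ maximizes $s_j(k)-ak$ over $k\le R_j$. Passing to $k>R_j$ enlarges $S(a)$ by at least one and at most $k-R_j$ scenarios. Since $S(a)$ is the largest maximizer, $s_j(k)-s_j(R_j)<a(k-R_j)$. Thus $R_j=K_j(a)$, and this row contributes $K_j(\lambda)$ scenarios to $S(\lambda)$. The other $o_P(m)$ rows contribute $o_P(m)$ both to $|S(\lambda)|$ and to $\sum_jK_j(\lambda)$. Lemma 3 and the law of large numbers give the remaining assertions. □

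Let $\mathcal G$ be generated by the orderings, the vector $\mathbf R$, and the values $h_{jk}$ with $k>R_j$. Then $\Omega\in\mathcal G$. Put $\alpha_j=h_{j,R_j+1}/b$ and $x_{jk}=b(h_{jk}-h_{j,R_j+1})$ for $k\le R_j$.

*Claim 3.2* Given $\mathcal G$, the vectors $x_J=(x_{jk}:j\in J,\ k\le R_j)$ are independent. The density $f_J$ of $x_J$ is proportional to

$$\exp\Big(-\sum_{j,k}\big(\alpha_jx_{jk}+x_{jk}^2/(2b^2)\big)\Big)\tag{9}$$

on a set that is closed under multiplication by scalars at least one, and it is zero elsewhere. The prices in $J$ are functions of $x_J$ that are homogeneous of degree one.

*Proof* Fix the orderings and a possible value $\mathbf r$ of $\mathbf R$, and put $S=N(\mathbf r)$. By supermodularity, $S=S(a)$ if and only if

$$g(S)-g(S')\ge a|S\setminus S'|\quad(S'\subseteq S),\qquad g(S'')-g(S)<a|S''\setminus S|\quad(S''\supsetneq S).$$

The second family involves only the values $h_{jk}$ with $k>r_j$. Given these values, the excesses $x_{jk}$ have density proportional to (9) on the cone where each row is positive and decreasing. The first family consists of lower bounds on sums of the $x_{jk}$, and it splits over the components. Conditioning on it gives the stated law. Finally, $g$ is linear in $x_J$ on the subsets of a component, which gives homogeneity. □

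Let $\nu_m$ and $\rho_m$ be the conditional intensities on $W_0$, given $\mathcal G$, of the prices counted without and with multiplicity.

*Claim 3.3* There are $\mathcal G$-measurable numbers $H_J$ with $\sum_JD_J^2H_J=O_P(m)$ such that each price in $J$ has conditional density at most $H_J$ on $(a,\infty)$. Moreover, $\nu_m/m\to\nu$ and $\rho_m/m\to\rho$ in $L^\infty(W_0)$, in probability.

*Proof* Let $Q_J=\sum_{j\in J,\,k\le R_j}(\alpha_jx_{jk}+2x_{jk}^2/b^2)$. For $0<\eta\le1$, Claim 3.2 gives $f_J((1+\eta)x)\ge(1-\eta Q_J(x))f_J(x)$. Let $\tau$ be a price in $J$. Substituting $(1+\eta)x$ for $x$, with Jacobian at least one, yields

$$P\{\tau\ge(1+\eta)\lambda\mid\mathcal G\}\ge P\{\tau\ge\lambda\mid\mathcal G\}-\eta E[Q_J\mid\mathcal G].$$

So we can take $H_J=E[Q_J\mid\mathcal G]/a$.

Lemma 3(a) gives $0\le\alpha_j\le1+M_j$ and $x_{jk}\le M_j+3R_j$. Hence $Q_J\le CD_J^3\sum_{j\in J}(1+M_j)^2$. By the Cauchy–Schwarz inequality, every $\mathcal G$-measurable family $\mathcal J$ of components satisfies

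$$\sum_{J\in\mathcal J}D_J^2H_J\le C\Big(\sum_{J\in\mathcal J}D_J^{11}\Big)^{1/2}E\Big[\sum_{j=1}^m(1+M_j)^4\,\Big|\,\mathcal G\Big]^{1/2}.\tag{10}$$

The last factor is $O_P(\sqrt m)$. By Claim 3.1 and Lemma 3(b), $\sum_JD_J^{11}=O_P(m)$. This proves the first assertion.

Now fix $r_0\ge1$. Call a component *regular* if it is a single row $j$ with $R_j\le r_0$ and $|\alpha_j-1|\le\eta_n$, where $\eta_n\to0$ slowly. By Claim 3.1 and Lemma 3(b), for each $r\le r_0$ there are $(P\{K(a)=r\}+o_P(1))m$ regular rows with $R_j=r$.

In the limiting row, given $K(a)=r$, the vector $(s(r)-s(k-1))_{k\le r}$ has the density of Claim 3.2 with $\alpha_j=1$ and $b=\infty$. This is again Rényi's representation. The density of a regular row with $R_j=r$ differs from it pointwise by at most $o(1)\exp(-\sum_kx_k/2)$.

Every price of such a row equals one of the linear forms $(x_{k+1}-x_{l+1})/(l-k)$, where $0\le k<l\le r$ and $x_{r+1}=0$. Each of these forms has bounded density under the measure $\exp(-\sum_kx_k/2)\,dx$ on the orthant. So the regular rows contribute to $\nu_m/m$ and $\rho_m/m$ what the event $K(a)\le r_0$ contributes to $\nu$ and $\rho$, up to a uniform error $o_P(1)$.

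For the remaining components, the sum of $D_J^{11}$ is at most $o_P(m)$ plus a variable whose mean on $\Omega$ is at most $Cm/r_0$. By (10), their contribution to the normalized intensities tends to zero in probability as $n\to\infty$ and then $r_0\to\infty$. In the limiting row, the same scaling argument bounds the contribution of $K(a)>r_0$ by $E[K(a)^2s(K(a));K(a)>r_0]/a$. This also tends to zero. □

We now finish the proof, with probabilities conditional on $\mathcal G$. Call a regular row with $R_j=1$ a *unit row*. W.h.p. there are at least $cm$ unit rows. For $\lambda\in W_0$, each contributes to $|S(\lambda)|$ an independent Bernoulli variable with mean $e^{a-\lambda}+o(1)$.

The characteristic function of a sum of $cm$ such variables has modulus at most $e^{-c'mu^2}$ for $|u|\le\pi$. By Fourier inversion, any integer variable $Z$ that has such a sum as an independent summand satisfies, for all integers $y$,

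$$P\{Z=y\}\le C/\sqrt m,\qquad|P\{Z=y\}-P\{Z=y+1\}|\le C/m.\tag{11}$$

List the prices of $J$ as $\tau_{J1}\ge\tau_{J2}\ge\cdots$, and call an entry *terminal* if it is the last with its value. Let $Z_J(\lambda)$ count the prices at least $\lambda$ in the other components. Different components almost surely share no price in $W_0$.

So, for an interval $W\subseteq W_0$, the event $\lambda^*\in W$ is the disjoint union over $(J,i)$ of the events

$$\tau_{Ji}\in W,\qquad Z_J(\tau_{Ji})=p-i.\tag{12}$$

On (12), the relaxation is exact if and only if $\tau_{Ji}$ is terminal.

Let $f(\lambda)=P\{|S(\lambda)|=p\}$. This is an average of the numbers $P\{Z_J(\lambda)=p-i'\}$ over $0\le i'\le D_J$. By (11), it differs from $P\{Z_J(\lambda)=p-i\}$ by at most $CD_J/m$. Since $Z_J$ is independent of the prices of $J$, summing over $(J,i)$ gives

$$P\{\lambda^*\in W\}=\int_Wf\rho_m+e_1,\qquad P\{\lambda^*\in W,\text{ exact}\}=\int_Wf\nu_m+e_2,$$

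where $|e_1|,|e_2|\le C|W|\sum_JD_J^2H_J/m=O_P(|W|)$.

Let $W$ shrink to $\lambda_\kappa$ so slowly that it contains $\lambda^*$ w.h.p. Then $\int_Wf\rho_m\to1$ in probability. By Claim 3.3 and continuity, $\nu_m/\rho_m\to\Pi(\kappa)$ uniformly on $W$, in probability. The conditional probability of exactness thus tends to $\Pi(\kappa)$ in probability. Taking expectations proves the theorem. □

### 5.2 The size of the tree

**Theorem 4** *Assume (A1), (A2) and $\theta<\theta_c(\kappa)$. Then $\hat g^*-g^*=O_P(1/m)$. There is a tree with $O_P(1)$ leaves, branching only on single variables $z_i$, in which no leaf admits a saving greater than $g^*$.*

*Proof* We keep the notation of the previous proof. Discarding a $\mathcal G$-event of arbitrarily small probability, we may assume that $\sum_JD_J^2(1+H_J)\le Cm$.

The conditional variance of $|S(\lambda)|$ is then at most $Cm$, and w.h.p. its conditional mean has slope at most $-cm$ on $W_0$. By Claim 3.1 and Chebyshev's inequality, there is a $\mathcal G$-measurable interval $W$ of length $\omega/\sqrt m$ that contains $\lambda^*$ except with probability $C/\omega^2+o(1)$. Fix a large $\omega$, and let $J^*$ be the component for which (12) holds.

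Reserve half of the unit rows. Let $\mathcal E(J,\lambda)$ be any event determined by $\mathcal G$ and the unreserved components other than $J$. Apply the first bound of (11) to the reserved rows and sum over (12). This gives

$$P\{\lambda^*\in W,\ \mathcal E(J^*,\lambda^*)\}\le\frac{C\omega}m\sum_JD_JH_J\sup_{\lambda\in W}P\{\mathcal E(J,\lambda)\}.\tag{13}$$

We use (13) three times.

First, let $\mathcal E$ be the event $D_J>d$. The right side is at most $C\omega/d$. So we may assume that $D_{J^*}\le d$ for a large constant $d$.

Second, let $\mathcal E$ be the event that fewer than $d$ unreserved unit rows other than $J$ have their price in $[\lambda-y/m,\lambda)$. This count is a sum of independent Bernoulli variables with total mean at least $cy$. So the right side is small for a large constant $y$. When $\mathcal E(J^*,\lambda^*)$ fails, we can complete $\{i:\tau_i>\lambda^*\}$ to a set of size $p$ with at most $d$ scenarios of these rows. Each adds its price to the saving. Hence $\Delta\le dy/m$.

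Third, let $\mathcal E$ be the event that the unreserved components other than $J$ have more than $M$ prices within $dy/m$ of $\lambda$. By Claim 3.3 and Markov's inequality, it has probability at most $Cdy/M$. We repeat this with the two halves of the unit rows exchanged.

Choosing $\omega,d,y,M$ large, in this order, shows that $m\Delta$ and the size of the set $I$ in Theorem 1(b) are bounded in probability. Branching on all variables in $I$ gives the tree. □

## 6 Above the threshold

Now suppose that $\theta>\theta_c$, and put $\beta=(1-\theta_c/\theta)^2$, with $\beta=1$ if $\theta=\infty$. In this range $m,p\ge cn/\ln n$. For finite $\theta$ we have

$$(\theta/\kappa)(1-\sqrt\beta)=\lambda_\kappa.\tag{14}$$

### 6.1 A lower bound

For a set $J$ of rows, let $F_J$ be the mixed-integer set in the variables $(v_J,z,w_J)$ obtained from (2) by keeping only the rows in $J$ and the cardinality constraint. The *$r$-row relaxation* consists of all inequalities valid for some $F_J$ with $|J|\le r$. For $r=1$ it already implies all the inequalities of [1].

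**Theorem 5** *Assume (A1), (A2) and $\theta>\theta_c(\kappa)$, and fix $0<\gamma<\beta$. There is $\delta>0$ such that w.h.p. the following holds. Every tree with at most $\exp(n^\gamma)$ leaves has a leaf at which the $n^\gamma$-row relaxation admits a saving of at least $g^*+\delta\epsilon m\ln n$.*

*Proof* Choose $\gamma<\gamma_1<\gamma_2<\beta$, and let $k=\lfloor n^{1-\gamma_2}\rfloor$. We choose a set $S_0$ and constants $d,\eta$ as follows.

- If $\theta<\infty$, let $\mu=(\theta/\kappa)(1-\sqrt{\gamma_2})$, which exceeds $\lambda_\kappa$ by (14). Choose $\lambda>\lambda_\kappa$ and $\eta\in(0,1)$ with $(1-\eta)^2\mu>\lambda$. Take $S_0=S_\lambda$ and $d=d_\lambda$ from Corollary 1.
- If $\theta=\infty$, take $S_0=\emptyset$, $d=\kappa$ and $\eta=1/2$.

By the Chernoff bound, w.h.p. every scenario lies in at most $2mk/n$ of the sets $N_j(k)$. Fix an instance with this property for which the estimates of Sect. 4 hold, and fix a tree.

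We first generate a random integer solution. Let $B$ contain each scenario independently with probability $\chi=(1-\eta)dm/n$. Independently, let $Y$ contain each row with probability $\chi'=n^{\gamma_1}/m$. Put

$$S=S_0\cup B\cup\bigcup_{j\in Y}N_j(k).$$

Since $kn^{\gamma_1}=o(m)$, we have $|S|\le p-\eta dm/2$ with probability at least $1/2$. Such a set gives a solution of (2), in which $z$ is the indicator of $S$, and $w_{jl}=1$ exactly when $N_j(l)\subseteq S$.

Each of these solutions reaches a leaf. So there is a leaf for which the event $\mathcal A$, that $|S|\le p-\eta dm/2$ and this leaf is reached, has probability at least $\exp(-n^\gamma)/2$. Let $\bar z=E[z\mid\mathcal A]$.

Write $\mathrm{kl}$ for the relative entropy of two Bernoulli laws. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Therefore

$$\sum_i\mathrm{kl}\big(P\{i\in B\mid\mathcal A\},\chi\big)+\sum_j\mathrm{kl}\big(P\{j\in Y\mid\mathcal A\},\chi'\big)\le\ln\frac1{P(\mathcal A)}\le2n^\gamma.\tag{15}$$

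Put $u=(1-\eta)\chi$, and call scenario $i$ *blocked* if $\bar z_i<u$. A blocked scenario contributes at least $\eta^2\chi/2$ to (15), so there are $O(n^\gamma\ln n)$ of them. They meet $N_j(k)$ for $O(mn^{\gamma-\gamma_2}\ln n)=o(m)$ rows. A row with $P\{j\in Y\mid\mathcal A\}=0$ contributes at least $\chi'$ to (15), so there are $o(m)$ such rows. Call the remaining $(1-o(1))m$ rows *free*.

Let $S_1=\{i:\bar z_i=1\}$, which contains $S_0$, and define

$$\bar w_{jl}=\begin{cases}1&\text{if }N_j(l)\subseteq S_1,\\u&\text{if }N_j(l)\not\subseteq S_1,\ j\text{ is free and }l\le k,\\0&\text{otherwise.}\end{cases}$$

Define $\bar v$ by equality in the first constraint of (2).

This point satisfies the branching constraints of the leaf. Those on $z$ hold by convexity. If $w_{jl}$ is fixed to one, then $N_j(l)\subseteq S$ throughout $\mathcal A$, so $N_j(l)\subseteq S_1$. If it is fixed to zero, then $N_j(l)\not\subseteq S$ throughout $\mathcal A$. In that case $N_j(l)\not\subseteq S_1$, and if $l\le k$ then $j$ is not free. So $\bar w_{jl}=0$.

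The point also satisfies the $n^\gamma$-row relaxation. Let $|J|\le n^\gamma$, and let $U$ be the union of the sets $N_j(k)$ over the free rows of $J$. Then $|U|=o(m)$. Write $\bar z=uz^1+(1-u)z^2$, where both vectors equal $\bar z$ outside $U$, and

$$z^1_i=1,\qquad z^2_i=\frac{\bar z_i-u}{1-u}\qquad(i\in U).$$

Both vectors lie in $[0,1]^n$, equal one on $S_1$, and have sum at most $p$. Each is thus a convex combination of binary vectors that have at most $p$ ones and keep its unit entries.

To the binary vectors representing $z^2$, attach $w_{jl}=1$ exactly when $N_j(l)\subseteq S_1$. To those representing $z^1$, attach in addition $w_{jl}=1$ for free $j\in J$ and $l\le k$. This expresses $(\bar v_J,\bar z,\bar w_J)$ as a convex combination of points of $F_J$.

Finally, by Lemma 3(c), the saving of $\bar v$ is at least

$$(1-u)g(S_0)+u\sum_{j\text{ free}}s_j(k)\ge(1-u)g(S_0)+(1-\sqrt{\gamma_2}-o(1))\,umb^2.$$

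If $\theta<\infty$, then $u\to0$, and Corollary 1 shows that this is at least

$$g^*+\big(((1-\eta)^2\mu-\lambda)d-o(1)\big)m.$$

This suffices, because $\epsilon\ln n$ is bounded. If $\theta=\infty$, then $u\sim\epsilon/4$, and the saving is at least $c\epsilon m\ln n$. By Lemma 4(a), $g^*$ has smaller order. □

In particular, the probability of exactness tends to zero above the threshold. The optimal value of (1) is $(1+o_P(1))mb$, so Theorem 5 leaves a relative optimality gap of at least $(\delta/2-o(1))\epsilon$. For fixed $\epsilon$ and every $\gamma<1$, a constant relative gap therefore survives $\exp(n^\gamma)$ leaves.

### 6.2 Sharpness of the exponent

**Theorem 6** *Assume (A1), (A2) and $\theta_c(\kappa)<\theta<\infty$, and fix $\beta<\gamma<1$. For large $n$ there is a tree with at most $\exp(n^\gamma)$ leaves, branching only on single variables $z_i$, in which the linear relaxation at every leaf has saving at most $g^*+o_P(m)$.*

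*Proof* Choose $\beta<\gamma_1<\gamma_2<\gamma$, and put $k=\lfloor n^{1-\gamma_1}\rfloor$ and $r=\lceil n^{\gamma_2}\rceil$. Branch on $z_1,z_2,\dots$ until $r$ variables are zero or $p+1$ variables are one. There are at most $\binom{p+1+r}r\le n^r\le\exp(n^\gamma)$ leaves, and those with $p+1$ ones are infeasible.

A fixed set $Z$ of $r$ scenarios misses $N_j(k)$ with probability at most $e^{-rk/n}\le n^{-3}$. So it misses at least $r$ of these sets with probability at most $m^rn^{-3r}$. By a union bound, w.h.p. every set $Z$ of size $r$ misses fewer than $r$ of them.

Let $z$ be feasible at a leaf, and let $S$ be one of its level sets in (3). Then $S$ avoids the $r$ scenarios fixed to zero, so $k_j(S)<k$ for all but $r$ rows. By Lemma 3(a), these exceptional rows contribute $O_P(r\ln n)=o_P(m)$ to $g(S)$. Let $\mathbf k$ be the vector $(k_j(S))_j$ with their entries set to zero.

By Lemma 3(c) and (14), Lemma 4(b) applies with $\bar k=k$ and $\lambda=\lambda_\kappa$. So either $\mathbf k$ is not $\lambda_\kappa$-profitable, or Corollary 1(a) applies to it. Since $G\ge\kappa\lambda_\kappa$, in both cases

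$$g(S)-\lambda_\kappa|S|\le(G-\kappa\lambda_\kappa+o_P(1))m,$$

uniformly over leaves and level sets. Integrating as in (3) gives $\hat g(z)\le(G+o_P(1))m$. By Corollary 1(c), this is $g^*+o_P(m)$. □

## 7 Concluding remarks

Under (A1) and (A2), the formulations of [1] have two limitations. Below the threshold they are easy to solve, but the limiting probability of an exact root bound falls like $(m/p)^{2/3}$. Above it, branch-and-bound needs a superpolynomial tree, and convexifying any fixed number of rows, or even $n^{\beta-o(1)}$ rows, does not prevent this.

Our model has equal costs and no side constraints, so it does not include the transportation instances of [1]. The threshold is also asymptotic. It replaces $b(h_{j1}-h_{j,p+1})$ by $2\ln n$, which is a poor approximation at practical sample sizes, so it should not be read as a numerical prediction for those experiments.

Several cases remain open. We do not treat $\theta=\theta_c$. Theorem 3 concerns the relaxation of (2) alone, and further cuts may raise the probability of exactness. Theorem 5 does not cover cuts derived from all rows together or from the branching constraints. Theorem 6 closes all but a vanishing fraction of the root gap, and we do not know whether trees of the same size can prove exact optimality.
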